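# Lower bounds for memoryless space dilation with arbitrary coefficients

Claude

*Autonomous unpublished manuscript*

The direction-finding process of a subgradient method with memoryless space dilation is studied when its coefficients are chosen with full knowledge of the problem. Each new aggregate subgradient lies between the old one and an extreme point of the subdifferential found by linear minimization. For planar subdifferentials containing the origin, the attainable lower bounds are characterized exactly. A nonincreasing sequence bounds the norms of the aggregates from below, up to a constant, for all coefficients on some fixed set if and only if it is square summable. In three dimensions there is, for every $N$, a function on which no coefficients give a descent direction in $N$ iterations, although the error is at least of order $N^{-1/2}$.

## 1. Introduction

We consider the problem

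$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is finite and convex. At a point $x$ of nondifferentiability, with $K=\partial f(x)$, a descent method has to find $s\in K$ such that either $-s$ is a descent direction or $\|s\|\le\varepsilon$.

Wolfe [23] does this by repeatedly taking the shortest convex combination of $s$ and new subgradients. With one new subgradient $g$, minimizing $\langle s,g\rangle$ over $K$, this is the algorithm of Gilbert [7], that is, the Frank–Wolfe method [6] with exact line search for $\|s\|^2$. As long as $\langle s,g\rangle\le 0$, each iteration increases $\|s\|^{-2}$ by at least $\|g\|^{-2}$. Hence $O(\varepsilon^{-2})$ iterations suffice in every dimension.

The methods of Shor [20] use the dilation operator $R_\beta(\xi)=I+(\beta-1)\xi\xi^T$, $\|\xi\|=1$. When the dilations are accumulated in a matrix, as in the ellipsoid method, the cost of solving (1) in fixed dimension becomes logarithmic in the accuracy.

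Pham Trong Quat [17] keeps only the vector $s$. That algorithm takes $\xi=(g-s)/\|g-s\|$ and applies $R_\beta(\xi)$ once to $s$ or repeatedly to $g$. The result lies on the segment $[s,g]$, and $O(\varepsilon^{-2}\ln(1/\varepsilon))$ inner iterations suffice [17, Lemmas 4 and 5]. We have

$$R_\beta(\xi)s=s+(1-\beta)\frac{\langle s,s-g\rangle}{\|s-g\|^2}\,(g-s). \tag{2}$$

Thus, if $s\ne0$ and $\langle s,g\rangle\le0$, Wolfe's point corresponds to $\beta=0$, and every point of the segment corresponds to some real $\beta$. We ask whether the coefficients can be chosen so that some of the speed of space dilation survives, at least in small dimension.

The choice does matter. On polytopes the exact line search can be slow, as shown by Canon and Cullum [4]. In contrast, taking $s_k$ to be the mean of the subgradients found so far gives $\|s_k\|=O(1/k)$ on every polytope containing the origin, by the boundedness theorem of Block and Levin [3]. This rule is known as herding [2], [5]. Related predetermined steps are analysed by Bach [1] and by Wirth, Kerdreux and Pokutta [22]. Pokutta [18] improves on the general rate under a sharpness condition on the set.

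The lower bounds known to us do not answer the question. Those of Jaggi [14], Lan [15] and Grimmer and Liu [9] cover large classes of methods, but need a dimension that grows with the number of iterations. So do the bounds of Nemirovsky and Yudin [16] of order $N^{-1/2}$ for problem (1). The planar bounds of Halbey et al. [11], [12] concern exact line search and short steps.

We prove bounds in fixed dimension that hold for every sequence of points on the successive segments. They require that linear minimization return an extreme point of $K$.

- When the origin lies inside a facet of $K$, we bound the least possible number of iterations from both sides in terms of the widening of $K$ above that facet. In the plane the two bounds agree up to constants and a logarithmic term.
- The nonincreasing lower bounds valid for all coefficients on a fixed planar set containing the origin are exactly the square summable sequences. Describing attainable rates by an integrability condition follows the work of Siegel and Wojtowytsch [21] on gradient flows.
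- In $R^3$, descent methods of this form can be held at their starting point for $N$ iterations with an error at least of order $N^{-1/2}$. The same example gives a planar lower bound for the iterates of the ordinary subgradient method with any nonnegative steps.

Section 2 describes the process and proves three lemmas. Section 3 contains the rate theorems, and Section 4 the example.

## 2. Algorithm

Let $K\subset R^n$, $n\ge2$, be compact and convex. Let $G$ be any map assigning to $s\in R^n$ an *extreme point* of $K$ that minimizes $\langle s,\cdot\rangle$ over $K$. We call $G(s)$ the answer at $s$.

STEP 0: Take $s_0\in K$ and put $k=0$.

STEP 1: Compute $g_k=G(s_k)$.

STEP 2: Choose any $\lambda_k\in[0,1]$ and put

$$s_{k+1}=(1-\lambda_k)s_k+\lambda_k g_k. \tag{3}$$

Return to Step 1 with $k+1$ in place of $k$.

The inner iterations of [17] have this form whenever $-s_k$ is not a descent direction. Its line search then takes a zero step and returns a minimizer of $\langle s_k,\cdot\rangle$ over $\partial f(x)$.

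For given $K$, $G$ and $s_0$, let $N(\varepsilon)$ be the least $k$ for which some coefficients give $\|s_k\|\le\varepsilon$. The choice $\lambda_k=1/(k+2)$ is called the *mean rule*.

Write $s=(u,v)$ and $g=(a,b)$, where $u,a\in R^{n-1}$ and $v,b\in R$. We shall use the conditions

$$0\in K\subset\{(a,b):\ \|a\|\le1,\ 0\le b\le1\}, \tag{4}$$

$$(a,0)\in K\quad\text{whenever }\|a\|\le\alpha, \tag{5}$$

where $0<\alpha\le1$. After a rotation and a change of scale, (4) says that the origin is not interior to $K$. Condition (5) places it inside a facet.

Under (4), for a unit vector $e\in R^{n-1}$ and $t\ge0$, define

$$w_e(t)=\max\{\langle e,a\rangle:\ (a,b)\in K,\ b\le t\}.$$

This function is concave and nondecreasing, takes values in $[0,1]$, and is constant for $t\ge1$. For $t>0$ let $m_e(t)$ be its right derivative, and put

$$m(t)=\inf_e m_e(t),\qquad M(t)=\sup_e m_e(t).$$

Both functions are nonincreasing, and $M(t)\le1/t$.

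LEMMA 1. *Assume (4). Let $s=(u,v)\in K$, $u\ne0$, $e=-u/\|u\|$ and $G(s)=(a,b)$. Then $\langle e,a\rangle=w_e(b)$, and for $t>0$*

$$\|u\|m_e(t)>v\ \Rightarrow\ b>t,\qquad \|u\|m_e(t)<v\ \Rightarrow\ b\le t. \tag{6}$$

*If (5) also holds, then the answer at every nonzero point of $K$ has $\|a\|\ge\alpha$.*

Proof. Put $\varphi(t)=\|u\|w_e(t)-vt$. Since $v\ge0$, comparing $G(s)$ with a point that attains $w_e(t)$ gives

$$\varphi(t)\le-\langle s,G(s)\rangle=\|u\|\langle e,a\rangle-vb\le\varphi(b)\qquad(t\ge0).$$

Taking $t=b$ yields $\langle e,a\rangle=w_e(b)$. Moreover, $b$ maximizes the concave function $\varphi$, whose right derivative is $\|u\|m_e(t)-v$. This gives (6).

Under (5) we have $w_e\ge\alpha$, so $\|a\|\ge\alpha$ when $u\neq0$. If $u=0$ and $v>0$, then $b=0$. An extreme point cannot lie in the relative interior of the ball in (5), so again $\|a\|\ge\alpha$. ■

All our lower bounds come from the next lemma. It expresses that whatever a long step gains in the last coordinate is lost again on the way back to the axis $u=0$.

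LEMMA 2. *Let $0<H\le1$, $0<\alpha\le1$, $p>0$ and $\rho\ge0$ be such that*

$$q=1-pH>0,\qquad \theta=\alpha H/2-\rho>0.$$

*Put $\Psi(u,v)=v+H\|u\|/2$. Let $s=(u,v)$ and $g=(a,b)$ satisfy $\Psi(s)>0$, $\|a\|\le1$ and one of the conditions*

(A) $b\ge H$;

(B) $\|u\|\le pv$, $\ \|a\|\ge\alpha$, $\ b\ge-\rho$.

*Then*

$$\Psi(\sigma s+\tau g)\ge\sigma q\Psi(s)+\tau\theta\qquad\text{for all }\sigma,\tau\ge0. \tag{7}$$

*If these hypotheses hold with $g=G(s)$ for every $s\in K$ with $\Psi(s)>0$, and if $\Psi(s_0)\ge\theta$, then for all coefficients*

$$\Psi(s_k)\ge\theta q^k. \tag{8}$$

*Inequality (8) remains true if some iterates are reset to points of $K$ at which $\Psi\ge\theta$.*

Proof. For every unit vector $e$, the linear function $\ell(u,v)=v+H\langle e,u\rangle/2$ is a minorant of $\Psi$. To prove (7) it is enough to find $e$ with $\ell(s)\ge q\Psi(s)$ and $\ell(g)\ge\theta$.

In case (A) take $e=u/\|u\|$, or any $e$ if $u=0$. Then $\ell(s)=\Psi(s)$ and $\ell(g)\ge H/2\ge\theta$.

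In case (B) take $e=a/\|a\|$. Then $\ell(g)\ge-\rho+\alpha H/2=\theta$. Since $v\le\Psi(s)$, we also have

$$\ell(s)\ge\Psi(s)-H\|u\|\ge\Psi(s)-pHv\ge q\Psi(s).$$

Finally, (3) and (7) give $\Psi(s_{k+1})\ge\min\{q\Psi(s_k),\theta\}$. This also holds after a reset, and (8) follows by induction. ■

LEMMA 3. *Assume (4). If $n=2$, put $D=1$. Otherwise assume (5) and put $D=1+1/(2\alpha)$. Use the mean rule, and write $(k+1)s_k=(U_k,V_k)$ and $g_k=(a_k,b_k)$. Then $\|U_k\|\le D$ for all $k$, and*

$$\sum_{k:\ b_k>t}b_k\le DM(t)+1\qquad(t>0). \tag{9}$$

Proof. We have $U_{k+1}=U_k+a_k$, $V_{k+1}=V_k+b_k$ and $\|U_0\|\le1$.

If $n=2$, Lemma 1 gives $U_ka_k\le0$, so $|U_k|\le1$ by induction. Under (5) it gives

$$\|U_{k+1}\|^2\le\|U_k\|^2-2\alpha\|U_k\|+1.$$

Thus $\|U_k\|$ can increase only when it is below $1/(2\alpha)$, and then by at most $1$. This proves $\|U_k\|\le D$.

Suppose $b_k>t$. If $U_k\ne0$, then (6) gives $V_k\le\|U_k\|M(t)\le DM(t)$. If $U_k=0$, then $V_kb_k\le0$ because $0\in K$, so $V_k=0$. In both cases

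$$b_0+\dots+b_k\le V_{k+1}\le DM(t)+1.$$

This holds for every $k$ with $b_k>t$, which implies (9). ■

## 3. Rate of convergence of the algorithm

THEOREM 1. *Assume (4) and (5). Let $\|s_0\|\ge\alpha$ and $0<\varepsilon\le1$.*

(a) *We have*

$$N(\varepsilon)\ge\frac{\alpha\,m(8\varepsilon/\alpha)}{16\,\varepsilon}.$$

(b) *The mean rule gives $\|s_k\|\le\varepsilon$ whenever*

$$k+1\ge\frac{3M(\varepsilon/2)+7}{\alpha\varepsilon}.$$

(c) *If $n=2$, then*

$$N(\varepsilon)\le\frac{24\,m(\varepsilon/4)}{\varepsilon}+\frac{16}{\alpha}\ln\frac2\varepsilon+4.$$

Proof. (a) We first show that, for $0<H\le1$ and all coefficients,

$$2kH\le m(H)\quad\Rightarrow\quad\|s_k\|>\alpha H/8. \tag{10}$$

This is clear for $k=0$. For $k\ge1$ we apply Lemma 2 with $\rho=0$ and $p=1/m(H)$, so that $pH\le1/(2k)$ and $\theta=\alpha H/2$.

Let $s=(u,v)\in K$ be nonzero. If $\|u\|>pv$, then (6) gives (A). Otherwise the last assertion of Lemma 1 gives (B). Also $\Psi(s_0)\ge H\|s_0\|/2\ge\theta$. By (8) and Bernoulli's inequality,

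$$\Psi(s_k)\ge\theta(1-kpH)\ge\alpha H/4.$$

Since $\Psi(s)<2\|s\|$ for $s\ne0$, (10) follows.

Now take $H=8\varepsilon/\alpha$. If $H\le1$, then (10) proves (a). If $H>1$, then $m(H)=0$ and there is nothing to prove.

(b) By (9), $V_k\le1+kt+DM(t)+1$ for every $t>0$. Hence

$$\|s_k\|\le\frac{\|U_k\|+V_k}{k+1}\le t+\frac{DM(t)+D+2}{k+1}.$$

Take $t=\varepsilon/2$ and use $D\le3/(2\alpha)$ and $D+2\le7/(2\alpha)$.

(c) Here $e=\pm1$. Put $t=\varepsilon/4$ and $\mu=m(t)$. After a reflection we may assume $m_{-1}(t)=\mu$. Choose $\delta_0>0$ with

$$\delta_0\le\alpha/4,\qquad\delta_0\le\varepsilon/2,\qquad\delta_0m_{+1}(t)<\varepsilon/2.$$

By Lemma 1, the answer at a point with $u\ne0$ has $|a|\ge\alpha$ and $ua<0$. Taking $\lambda_0=1$ gives a point with $|u|\ge\alpha$, and a second step reaches $u=-\delta_0$.

Suppose the current point is $(-\delta_0,v)$. If $v\le\varepsilon/2$, its norm is at most $\varepsilon$. Otherwise we perform the following cycle of two steps.

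By (6) the answer has $b\le t<v/2$. Move to the abscissa

$$\delta=\min\{\alpha/4,\ v/(3\mu)\},$$

where $\delta=\alpha/4$ if $\mu=0$. The coefficient is $\lambda=(\delta+\delta_0)/(a+\delta_0)$, and $\alpha\le a\le1$ gives $\delta\le\lambda\le1/2$. So the new ordinate $v'$ satisfies

$$v/2\le v'\le(1-\delta/2)v.$$

Now $\delta\mu\le v/3<v'$. By (6) the next answer has $b\le t<v'$, and we return to $u=-\delta_0$ with a positive ordinate not exceeding $v'$.

Consider the function

$$\Phi(v)=\frac8\alpha\ln\frac1v+\frac{6\mu}{v},$$

which is nonnegative on $(0,1]$. Neither of its terms decreases in a cycle. The first increases by at least $1$ if $\delta=\alpha/4$, and the second does so if $\delta=v/(3\mu)$. Hence there are at most $1+\Phi(\varepsilon/2)$ cycles, and at most $4+2\Phi(\varepsilon/2)$ steps in all. ■

Unless $m$ vanishes identically, the first term in (c) dominates for small $\varepsilon$. When $M\le Cm$ and $m\not\equiv0$, the mean rule matches (a) in every dimension, up to constant factors in $N$ and $\varepsilon$. For instance, on

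$$K=\{(a,b):\ 0\le b\le1,\ \|a\|\le(1+b^\gamma)/2\},\qquad0<\gamma\le1,$$

the order of $N(\varepsilon)$ is $\varepsilon^{\gamma-2}$.

COROLLARY 1. *Under the assumptions of Theorem 1, let $K$ be a polytope. Suppose that $\{a:(a,0)\in K\}$ lies in the interior of the projection of $K$ on $R^{n-1}$. Then $N(\varepsilon)$ is of exact order $1/\varepsilon$ as $\varepsilon\to0$.*

Proof. Let $t_1$ be the least positive height of a vertex. A point of $K$ of height at most $t$ gives total weight at most $t/t_1$ to the vertices of positive height. Hence $w_e(t)\le w_e(0)+t/t_1$, and $M\le1/t_1$ by concavity.

By assumption there is $c>0$ with $w_e(1)\ge w_e(0)+c$ for all $e$. For $t<1$, concavity gives $m_e(t)\ge w_e(1)-w_e(t)\ge c-t/t_1$. Now apply (a) and (b). ■

For a polygon the condition says that both angles at the edge through the origin are obtuse. If one of them is not, then $m\equiv0$, and (c) gives $N(\varepsilon)=O(\ln(1/\varepsilon))$.

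THEOREM 2. *Let $n=2$.*

(a) *If $0\in K$, then the mean rule gives $\sum_k\|s_k\|^2<\infty$ for every $s_0\in K$. If $K$ lies in the unit disc and the origin is not interior to $K$, the sum is less than $18$.*

(b) *Let $r_0\ge r_1\ge\dots\ge0$ and $\sum_k r_k^2\le1$. There is a set $K$ satisfying (4) such that*

$$\|s_k\|\ge r_k/64\qquad\text{for all }k,$$

*for every $G$, every extreme starting point and all coefficients. Resets to extreme points of $K$ are allowed.*

Proof. (a) By scaling we may assume that $K$ lies in the unit disc.

Suppose first that $K$ contains a disc of radius $\rho$ about the origin. As in [5], the vectors $z_k=(k+1)s_k$ satisfy $\|z_{k+1}\|^2\le\|z_k\|^2-2\rho\|z_k\|+1$. They are therefore bounded, and the series converges.

Otherwise a rotation gives (4). Since $M\le m_{+1}+m_{-1}$ and $0\le w_{\pm1}\le1$, we have $\int_0^1M(t)\,dt\le2$. Integrating (9) with $D=1$ gives

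$$\sum_k b_k^2=\int_0^1\sum_{k:\ b_k>t}b_k\,dt\le3.$$

Hardy's inequality [13] states that, for nonnegative $c_k$,

$$\sum_{k\ge0}\Big(\frac{c_0+\dots+c_k}{k+1}\Big)^2\le4\sum_{k\ge0}c_k^2.$$

Apply it to the sequence $V_0,b_0,b_1,\dots$. Together with $|U_k|\le1$ this yields

$$\sum_k\|s_k\|^2=\sum_k\frac{U_k^2+V_k^2}{(k+1)^2}\le\frac{\pi^2}{6}+4(1+3)<18.$$

(b) Put

$$w(t)=\frac12+\frac12\sum_j r_j\min\{t,r_j\},\qquad K=\{(a,b):\ 0\le b\le1,\ |a|\le w(b)\}.$$

The function $w$ is continuous, concave and nondecreasing, with values in $[1/2,1]$. So $K$ is compact and convex, it satisfies (4) and (5) with $\alpha=1/2$, and $w_{\pm1}=w$. Every extreme point of $K$ has $|a|\ge1/2$. By Lemma 2, the proof of (10) therefore applies also with resets to such points.

Fix $k$ with $r_k>0$ and take $H=r_k/4$. At $t=H$, each of the first $k+1$ terms of the series has slope $r_j\ge r_k$, and the remaining terms are nondecreasing. Hence

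$$m(H)\ge(k+1)r_k/2\ge2kH.$$

By (10), $\|s_k\|>H/16=r_k/64$. ■

COROLLARY 2. *For a nonincreasing sequence $r_k\ge0$ the following are equivalent.*

(i) *There are a planar compact convex set $K\ni0$, a map $G$, a point $s_0\in K$ and $c>0$ such that $\|s_k\|\ge cr_k$ for all $k$ and all coefficients.*

(ii) $\sum_k r_k^2<\infty$.

Proof. Part (a) of Theorem 2 shows that (i) implies (ii). Part (b), applied to a multiple of the sequence, gives the converse. ■

Thus a rate $k^{-1/2}(\ln k)^{-\gamma}$, $\gamma\ge0$, is a lower bound for all coefficients on a single planar set exactly when $\gamma>1/2$.

Taking $r_k=(N+1)^{-1/2}$ for $k\le N$ and $r_k=0$ afterwards gives a polygon with $\|s_N\|\ge1/(64\sqrt{N+1})$. So the worst-case order $1/N$ for the objective error of the Frank–Wolfe method cannot be improved by any step sizes in $[0,1]$, even for $\|s\|^2$ in the plane.

Each of these sets is the subdifferential of $f(x)=\max_{g\in K}\langle g,x\rangle+\|x\|^2$ at its minimizer $x=0$. The bounds therefore apply to the test $\|s\|\le\varepsilon$ in [17].

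The extreme point assumption is needed. On the planar sets of Theorem 1 one can steer to $u=0$, where the origin itself minimizes $\langle s,\cdot\rangle$.

Theorem 2(b) holds in every $R^n$, $n\ge2$, by embedding. For $n\ge3$ we have not decided whether $0\in K$ always permits coefficients with $\sum_k\|s_k\|^2<\infty$.

## 4. Example

For $0<\rho\le1/16$ let $T$ be the trapezoid with vertices

$$(\pm1/2,\,-\rho),\qquad(\pm1,\,8\rho),$$

and let $\psi(s)=\max_{g\in T}\langle-g,s\rangle$. The trapezoid contains the disc of radius $\rho$ about the origin. Thus $\psi$ is a maximum of four linear functions, it is Lipschitz with constant $2$, and $\psi(s)\ge\rho\|s\|$.

THEOREM 3. (a) *For $K=T$, any vertex $s_0$ and all coefficients,*

$$\|s_k\|\ge\tfrac12\rho\,(1-144\rho^2)^k.$$

(b) *Let $N\ge1$, $\rho=1/(16\sqrt N)$, $K=T\times\{\rho/2\}\subset R^3$ and*

$$f(x)=\max\Big\{\max_{g\in K}\langle g,x\rangle,\ \|x\|-2\Big\}.$$

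*Then $f$ is convex, coercive and Lipschitz with constant $2$. Its minimizers have norm at most $2$, and*

$$\partial f(0)=K,\qquad f(0)-\min f\ge\frac1{32\sqrt N}.$$

*For any vertex $s_0$, all coefficients and any resets to vertices,*

$$f(-\tau s_k)>f(0)\qquad\text{for all }\tau>0\text{ and }k\le N.$$

(c) *Let $x_0=(0,1)$ and $x_{k+1}=x_k-\tau_kd_k$, where $d_k$ is the gradient of a linear piece of $\psi$ active at $x_k$ and the $\tau_k\ge0$ are arbitrary. Then*

$$\psi(x_k)-\min\psi\ge\rho\,(1-144\rho^2)^k.$$

*For $\rho=1/(16\sqrt N)$ this exceeds $1/(37\sqrt N)$ for all $k\le N$.*

Proof. We use Lemma 2 with $\alpha=1/2$, $H=8\rho$ and $p=18\rho$. Then

$$\theta=\rho,\qquad q=1-144\rho^2,\qquad\Psi(u,v)=v+4\rho|u|.$$

For any $s=(u,v)\in R^2$, the least value of $\langle s,\cdot\rangle$ is $-|u|/2-\rho v$ on the lower vertices of $T$ and $-|u|+8\rho v$ on the upper ones. A lower vertex can therefore be a minimizer only if $|u|\le18\rho v$, and then (B) holds. An upper vertex satisfies (A). Every vertex has $\Psi\ge\rho$. Finally,

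$$\psi(s)\ge|u|/2+\rho v\ge\rho\Psi(s). \tag{11}$$

(a) By (8) we have $\Psi(s_k)\ge\rho q^k$, and $\Psi(s)\le2\|s\|$.

(b) We have $f(0)=0$, $f(0,0,-1)=-\rho/2$ and $f(x)>0$ for $\|x\|>2$. Near the origin $f$ is the support function of $K$, and all points of $K$ have norm less than $2$. This gives the stated properties of $f$.

The iterates have the form $s_k=(\bar s_k,\rho/2)$, where $\bar s_k$ follows the algorithm on $T$. For $k\le N$ we have $q^k\ge1-144/256=7/16$. By (8) and (11),

$$\max_{g\in K}\langle g,-s_k\rangle=\psi(\bar s_k)-\frac{\rho^2}4\ge\Big(\frac7{16}-\frac14\Big)\rho^2>0.$$

Hence $f(-\tau s_k)>0$ for every $\tau>0$.

(c) The vector $-d_k$ is a vertex of $T$ minimizing $\langle x_k,\cdot\rangle$. We have $\Psi(x_0)=1$, so (7) with $\sigma=1$ gives $\Psi(x_k)\ge q^k$. Now apply (11) and $\min\psi=0$. The last assertion follows from $q^k\ge7/16$ and $7/256>1/37$. ■

Up to constants, the exponent $\rho^2k$ in (a) is attained by the exact line search [10]. The one in (c) is attained by the step rules of Polyak [19] and Goffin [8]. Part (c) concerns the iterates themselves and not their averages.

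By (b), the algorithm of [17], started at the origin and supplied with vertices of $\partial f(0)$ as subgradients, does not move for $N$ inner iterations, whatever its dilation coefficients and tolerances. The ellipsoid method finds a point with half the initial error in $O(1+\ln N)$ iterations. The order $N$ is the largest possible for this set, since $\operatorname{dist}(0,K)=\rho/2$ and Wolfe's rule finds a descent direction in $O(\rho^{-2})$ iterations.

The dimension in (b) is also the least possible. Suppose $0\notin K\subset R^2$, and rotate so that $b>0$ on $K$. If $-s$ is not a descent direction, then $ua+vb\le0$ for $G(s)=(a,b)$, so $ua<0$. One step therefore reaches a point $s=(0,v)$ with $v>0$, and there $-s$ is a descent direction.
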